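# On the Cost of Smooth (Anti)Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $\chi$ of $n$ particles in $\mathbb R^d$ can be made symmetric or anti-symmetric by averaging over all reorderings of its input. This preserves every derivative but costs $n!$ calls to $\chi$. We ask how many calls are needed to preserve only $k$ derivatives. Anti-symmetry turns out to be much cheaper than symmetry. Symmetrization needs at least $\binom nk$ calls. Linear anti-symmetrization needs $\Theta_d(n\gamma_d^k)$ calls for all $n\ge 4k$, where $\gamma_1=2$, $\gamma_2=\sqrt6$ and $\gamma_3=\sqrt[3]{24}$. The base $\gamma_d$ is determined by the shell structure of free fermions in a harmonic trap. The upper bound is explicit. It represents all and only the anti-symmetric $\mathcal C^k$ functions, in every dimension and without loss of derivatives, using a number of calls linear in $n$. We also determine the logarithm of the cost up to $O(n)$ for larger $k$, and show that all $n!$ calls become necessary at a smoothness of order $n^{1+1/d}$.

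## 1 Introduction

**Averaging.** Wave functions of identical bosons are symmetric, and those of identical fermions are anti-symmetric (AS). Both kinds can be obtained from an unconstrained function $\chi$, for instance a Multi-Layer Perceptron (MLP), as

$$\phi(X)=\frac1{n!}\sum_{\pi\in S_n}\chi(\pi X),\qquad \psi(X)=\frac1{n!}\sum_{\pi\in S_n}\sigma(\pi)\chi(\pi X).\tag{1}$$

Hutter [Hut20] takes (1) as the benchmark: it preserves smoothness, but its cost is prohibitive. He then studies cheaper substitutes based on sorting and on generalized Slater determinants. His anti-symmetric constructions lose derivatives for $d=1$ and lose continuity for $d>1$.

**The question.** Applications rarely need infinitely many derivatives. The local energy of a wave function, for example, needs two. So suppose that the permutations in (1), and the way their values are combined, may depend on $X$. We require only that

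- (a) a function that is already (anti)symmetric is returned unchanged,
- (b) every $\chi\in\mathcal C^k$ is turned into an (anti)symmetric function in $\mathcal C^k$.

How many of the $n!$ terms are then needed?

**The answer.** Let $E(n)=\Theta(n^{1+1/d})$ be the least degree of a non-zero AS polynomial in $n$ particles. For fixed $d$ we prove the following.

| Task | Range | Number of calls |
|---|---|---|
| symmetrization | $k\le n$ | at least $\binom nk$ |
| linear anti-symmetrization | $k\le n/4$ | $\Theta(n\gamma_d^k)$ |
| anti-symmetrization | $n/4\le k\le E(n)$ | $(k/n)^{dn}\,2^{\pm O(n)}$ |
| anti-symmetrization | $k\ge E(n)-1$ | exactly $n!$ |

All lower bounds, except for the factor $n$ in the second row, also hold for adaptive and non-linear procedures.

**Content.** Section 2 discusses earlier work. Section 3 defines the model and treats symmetrization. Section 4 constructs the anti-symmetrizer, and Section 5 proves the matching lower bounds. Section 6 evaluates the bounds and applies them to neural networks. Section 7 concludes, and Appendix A lists the notation.

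**Remarks.** The gap between the two cases comes from the Pauli principle. Where many particles collide, a symmetric function still has a non-trivial Taylor polynomial of order $k$, and getting it right takes many calls. For an AS function this polynomial is zero. To make it zero, it is enough to anti-symmetrize over a few of the colliding particles.

## 2 Related Work

**Hutter (2020) [Hut20].** Hutter shows that evaluating (1) is NP-hard. This does not conflict with our construction, which is required to agree with (1) only on AS inputs. His determinant for $d=1$ spends order $n^2$ derivatives. For $d>1$ he notes that no smoothness-preserving result is available, and that error bounds depend on finding one.

**Chen&Lu (2023) [CL23], Ye&al. (2024) [YLG+24].** Both give exact representations of continuous AS functions with polynomially many terms, the latter with $dn+1$ determinants. Their guarantees are for continuity, and [CL23] shows that its outer function need not inherit differentiability. Huang, Landsberg and Lu [HLL23] show that determinants with polynomial orbitals are inefficient in general. Carleo and Rossi [CR26] prove variational completeness for a fixed determinant, which is an approximation property.

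**Dym&al. (2024, 2025) [DLS24, DLM25].** These are the closest works. Averaging over an input-dependent subset of a group is called frame averaging [PAB+22]. Pozdnyakov and Ceriotti [PC23] use smooth weights for rotations. Dym, Lawrence and Siegel [DLS24] study weighted frames that preserve continuity, with polynomial upper and linear lower bounds for permutation invariance. Dym, Lu and Mizrachi [DLM25] give continuous AS models of polynomial cost, based on bi-Lipschitz embeddings and on frames. Our linear model is a weighted frame with arbitrary real weights, so these works concern the case $k=0$.

**Tahmasebi&Weber (2025) [TW25].** If the weights may not depend on the input, exact symmetry on a rich enough function class requires the whole group. The dependence on $X$ is therefore essential.

**Tools.** Our construction combines Whitney decompositions [Whi34] with shifted grids, as used in the superposition theorem [Ost65] and in computational geometry [Cha98]. The polynomials in Lemma 4 follow the orbit method of Garsia and Haiman [GH93]. The proof of Theorem 6 ends with a covering argument in the style of [KKM29].

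## 3 Smooth Symmetrization

This section defines the cost we measure and bounds it from below in the symmetric case.

**Notation.** Throughout, $n\ge2$, $d\ge1$ and $k\ge0$ are integers. A configuration is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, and $\pi X$ has $x_i$ in column $\pi(i)$. The sign of $\pi$ is $\sigma(\pi)$, and $\|\cdot\|$ is the maximum norm.

**The model.** An *$N$-call procedure* $P$ receives $X$ and asks for at most $N$ values $\chi(\pi X)$. Each $\pi$ may depend on $X$ and on earlier answers. The procedure returns a number $P\chi(X)$ determined by $X$ and the answers. It is deterministic but otherwise arbitrary, so it may use minima, maxima or medians.

We call $P$ an *(anti)symmetrizer of order $k$* if (a) and (b) hold for all $\chi\in\mathcal C^k(\mathbb R^{d\times n})$. An anti-symmetrizer is *linear* if

$$P\chi(X)=\sum_{\pi\in S_n}\sigma(\pi)\,w_\pi(X)\,\chi(\pi X),\tag{2}$$

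where the real weights do not depend on $\chi$, and at most $N$ of them are non-zero at each $X$. No regularity of the weights is assumed.

We write $N_S$, $N_{AS}$ and $N^{lin}_{AS}$ for the least possible $N$ in the three cases. By (1), all are at most $n!$, and clearly $N_{AS}\le N_{AS}^{lin}$.

Property (a) has a useful consequence. *If the answers received at $X$ are also the values of some (anti)symmetric $f\in\mathcal C^k$, then $P\chi(X)=f(X)$.*

**Theorem 1 (Cost of symmetrization).** *If $k_1+\dots+k_d=k\le n$ with $k_a\in\mathbb N_0$, then*

$$N_S\ \ge\ \frac{n!}{(n-k)!\,k_1!\cdots k_d!}\ \ge\ \binom nk .$$

**Proof.** The case $k=0$ is trivial. Let $O$ be the set of matrices that have $k_a$ columns equal to the $a$-th unit vector for each $a$, and all other columns zero. It is a single orbit, and its size is the stated multinomial coefficient.

Fix $B\in O$, and let $\chi(X)=X^B$ be the monomial with exponent matrix $B$. Let $T$ be the Taylor polynomial of order $k$ of $P\chi$ at $0$.

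If $X$ has fewer than $k$ non-zero columns, then all answers are zero, so $P\chi(X)=0$. Hence every monomial of $T$ is a product of $k$ coordinates of distinct particles. By symmetry, its coefficient depends only on how many of these coordinates come from each row.

If $X=(x,\dots,x)$, then all answers are equal, so $P\chi(X)=\chi(X)$. This determines the coefficients:

$$T(X)=\frac1{|O|}\sum_{B'\in O}X^{B'}.$$

Now fix $Y\in O$. Then $T(Y)=1/|O|$, so $P\chi(tY)\ne0$ for all small $t>0$. Choose one $t$ that works for every $B\in O$, and run $P$ at $tY$ on the zero function. If it did not call at $tB$, it would receive the same answers from $X^B$, which vanishes on the rest of $tO$. It would then return $0$ for $X^B$, a contradiction. So it calls at every point of $tO$. ∎

## 4 Smooth AntiSymmetrization

We first quantify how strongly AS functions vanish at collisions. We then use this to construct an anti-symmetrizer whose number of calls is linear in $n$.

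**Order of vanishing.** List the exponents $\alpha\in\mathbb N_0^d$ in order of increasing degree $|\alpha|$. Let $E(m)$ be the sum of the degrees of the first $m$ of them. Up to the zero-point energy, this is the ground state energy of $m$ spinless fermions in a harmonic trap. For $d=1$ we have $E(m)=\binom m2$. For $d=3$ the sequence begins $0,1,2,3,5,7$.

For a partition $I$ of $\{1,\dots,n\}$ into blocks of sizes $m_1,m_2,\dots$, let $S_I$ be the group of permutations that preserve each block. Put

$$E(I):=\sum_bE(m_b),\qquad A_I\chi(X):=\frac1{|S_I|}\sum_{g\in S_I}\sigma(g)\chi(gX).$$

The increments of $E(m)$ are non-decreasing, so merging blocks never decreases $E(I)$.

**Lemma 2 (Flatness at collisions).** *Let $f\in\mathcal C^r$ be anti-symmetric under $S_I$, and let $X_0$ be fixed by $S_I$. Then all derivatives of $f$ of order at most $\min\{r,E(I)-1\}$ vanish at $X_0$.*

**Proof.** The Taylor polynomial of $f$ at $X_0$ is anti-symmetric under $S_I$. In each of its monomials, the particles of any one block must therefore have distinct exponent vectors. So the monomial has degree at least $E(I)$. ∎

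**Group sizes.** Define

$$K(k):=\max\{|S_I|:E(I)\le k\}.$$

Let $K^+(k)$ be the largest $|S_H|$, where $H$ is obtained by merging two blocks of a partition $I$ with $E(I)\le k$. Both are bounded independently of $n$, as shown in Section 6.

For a box $\Omega=[-D;D]^{d\times n}$, write $|f|_r:=\max_{|\beta|=r}\sup_\Omega|\partial^\beta f|$.

**Theorem 3 (Anti-symmetrization with linearly many calls).** *There is an explicit linear procedure $P$ with at most $(2nd+1)K^+(k)$ calls that is an anti-symmetrizer of every order $r\le k$. On every box $\Omega$ it satisfies*

$$|P\chi|_0\le|\chi|_0,\qquad |P\chi|_r\le C_r\,(nd)^{8r+1}\,|\chi|_r\quad(r\le k),$$

*where $C_r$ depends only on $r$.*

**Proof.** If $E(n)\le k$, then $K^+(k)=n!$ and we use (1). So assume $E(n)>k$. The value of $C_r$ may change from line to line.

*Step 1: The local scale.* For $t\ge0$, join particles $i$ and $i'$ if $\|x_i-x_{i'}\|\le t$. Let $\rho(X)$ be the least $t$ for which the partition into connected components has $E>k$. The function $\rho$ is symmetric and 2-Lipschitz. Let $Z:=\{\rho=0\}$. Every $X\in Z$ has two equal columns, so all AS functions vanish on $Z$.

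*Step 2: Shifted grids.* Put $L:=2nd+1$ and $q:=L+1$. For a shift $c\in\{0,\dots,L-1\}$ and a level $j\in\mathbb Z$, let

$$T_{c,j}:=q^j(\mathbb Z+c/L).$$

Since $q\equiv1 \pmod L$, we have $T_{c,j+1}\subset T_{c,j}$.

Cutting each axis at $T_{c,j}$ divides $\mathbb R^d$ into open *cells* of side $q^j$. If no coordinate of $X$ lies in $T_{c,j}$, let $\Pi_{c,j}(X)$ be the partition of the particles by cells. It becomes coarser as $j$ grows. The definition of $\rho$ gives two facts:

- (F1) If $E(\Pi_{c,j}(X))>k$, then $\rho(X)<q^j$.
- (F2) If particles in different cells are more than $\rho(X)$ apart, then $E(\Pi_{c,j}(X))>k$.

Let $U_{c,j}$ be the set of $X$ that have no coordinate in $T_{c,j}$ and satisfy

$$E(\Pi_{c,j}(X))\le k<E(\Pi_{c,j+1}(X)).$$

This is a permutation-invariant union of open grid cubes of side $q^j$ in $\mathbb R^{d\times n}$. For fixed $c$, these sets are disjoint.

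*Step 3: One small average per shift.* Let $X\in U_{c,j}$. Choose $\pi$ so that the cells containing the columns of $\pi X$ are in lexicographic order. Put $I:=\Pi_{c,j}(\pi X)$ and $J:=\Pi_{c,j+1}(\pi X)$.

Starting from $I$, repeatedly merge two blocks that lie in a common block of $J$, choosing the pair by a fixed rule. Stop as soon as $E>k$, and call the result $H$. Then $S_I\subseteq S_H\subseteq S_J$ and $|S_H|\le K^+(k)$. Define

$$\psi_c(X):=\sigma(\pi)\,A_H\chi(\pi X).$$

Any other choice of $\pi$ has the form $g\pi$ with $g\in S_I$. It gives the same $I$, $J$ and $H$, and hence the same value. So $\psi_c$ is well defined and AS. On each cube of $U_{c,j}$ we may keep $\pi$ and $H$ fixed, so $\psi_c$ is as smooth as $\chi$ there. If $\chi$ is AS, then $\psi_c=\chi$.

*Step 4: Weights.* Fix a smooth $\theta:\mathbb R\to[0;1]$ with $\theta=0$ on $(-\infty;\frac12]$ and $\theta=1$ on $[1;\infty)$. Put $\delta_j:=q^{j-1}/(2L)$. For $X\in U_{c,j}$ let

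$$b_{c,j}(X):=\prod_{a=1}^d\prod_{i=1}^n\theta\big(\operatorname{dist}(X_{ai},T_{c,j})/\delta_j\big),$$

and let $b_{c,j}:=0$ elsewhere. This function is symmetric and smooth, and its support lies in $U_{c,j}$.

On that support, particles in different cells are at least $\delta_j$ apart. So (F2) at level $j$ and (F1) at level $j+1$ give

$$\delta_j\le\rho(X)<q^{j+1}=\Lambda\delta_j,\qquad\Lambda:=2Lq^2.\tag{3}$$

Hence the sum $b_c:=\sum_jb_{c,j}$ is locally finite outside $Z$, and is smooth there.

We claim that every $X\notin Z$ has some $c$ with $b_c(X)=1$. Choose $j$ with $q^j\le\rho(X)<q^{j+1}$. At any level $\ell$, a real number is at distance less than $q^\ell/(2L)$ from $T_{c,\ell}$ for at most one $c$. There are $nd$ coordinates and $2nd+1$ shifts. So for some $c$, all coordinates of $X$ are at distance at least $q^\ell/(2L)$ from $T_{c,\ell}$, for both $\ell=j$ and $\ell=j+2$.

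For this $c$, (F1) gives $E(\Pi_{c,j}(X))\le k$. Particles in different cells of level $j+2$ are at least $q^{j+2}/L>\rho(X)$ apart, so (F2) gives $E(\Pi_{c,j+2}(X))>k$. Thus $X$ lies in $U_{c,j}$ or in $U_{c,j+1}$. In either case its coordinates are at distance at least $\delta_{j+1}$ from the relevant grid. This proves the claim.

Outside $Z$ we can therefore put $\lambda_c:=b_c/\sum_{c'}b_{c'}$. The denominator is at least 1, so (3) and the quotient rule give

$$|\partial^\alpha\lambda_c|\le C_r\,(L\Lambda/\rho)^{|\alpha|}\qquad(|\alpha|\le r).\tag{4}$$

Now define

$$P\chi:=\sum_{c=0}^{L-1}\lambda_c\psi_c\quad\text{outside }Z,\qquad P\chi:=0\quad\text{on }Z,$$

where terms with $\lambda_c=0$ are omitted. This has the form (2) with at most $LK^+(k)$ non-zero weights. It is AS, it fixes AS functions, and it satisfies $|P\chi|_0\le|\chi|_0$.

*Step 5: Smoothness across $Z$.* Let $\chi\in\mathcal C^r$ with $r\le k$. Outside $Z$, the function $P\chi$ is $\mathcal C^r$ by construction. Let $\omega$ be the maximum of the moduli of continuity on $\Omega$ of the $r$-th order derivatives of $\chi$.

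Take $X\in\Omega$ in the support of $b_{c,j}$, with $\pi$ and $H$ as in Step 3. In $\pi X$, move all particles of each block of $H$ onto one member of that block. The resulting point $X_0\in\Omega$ is fixed by $S_H$, and

$$\|\pi X-X_0\|\le q^{j+1}\le\Lambda\rho(X).$$

Since $E(H)>r$, Lemma 2 shows that all derivatives of $A_H\chi$ up to order $r$ vanish at $X_0$. Taylor's theorem gives

$$|\partial^\beta\psi_c(X)|\le(nd\Lambda\rho)^{r-|\beta|}\,\omega(\Lambda\rho)\qquad(|\beta|\le r).$$

Combine this with (4) by the Leibniz rule, using $L=O(nd)$ and $\Lambda=O((nd)^3)$. On $\Omega\setminus Z$ we obtain

$$|\partial^\alpha P\chi|\le C_r\,(nd)^{8r+1}\,\rho^{\,r-|\alpha|}\,\omega(\Lambda\rho)\qquad(|\alpha|\le r).\tag{5}$$

Extend each $\partial^\alpha P\chi$ by zero to $Z$. Since $\Omega$ is arbitrary, (5) shows that these extensions are continuous. For $|\alpha|<r$ and $X^*\in Z$, the extension is $o(\rho(X))=o(\|X-X^*\|)$ as $X\to X^*$. It is therefore differentiable at $X^*$ with gradient zero. Induction on $|\alpha|$ gives $P\chi\in\mathcal C^r$.

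Finally, (5) with $|\alpha|=r$ and $\omega\le2|\chi|_r$ gives the stated bound. ∎

**Time complexity.** The scale $\rho(X)$ is found by merging particles in order of increasing distance. By (3), at most four levels have to be inspected for each shift, and each inspection is essentially one sort. So the overhead is $\tilde O(n^2d^2)$ real operations (including rounding, logarithms and $\theta$), plus $O(nd)$ per call.

## 5 Lower Bounds for AntiSymmetrization

We show that both the group size and the factor $n$ in Theorem 3 are needed. The two proofs use the same interpolation lemma.

**Lemma 4 (Only the sign needs full degree).** *Let $I$ be a partition, $G:=S_I$ and $\kappa:=E(I)$. Let $Y\in\mathbb N_0^{d\times n}$ be such that, in each block of size $m$, its columns are the first $m$ exponents. Let $f:G\to\mathbb R$.*

1. *There is a homogeneous polynomial $p$ of degree $\kappa$ with $p(gY)=f(g)$ for all $g\in G$.*
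2. *If $\kappa\ge1$ and $\sum_g\sigma(g)f(g)=0$, there is also such a $p$ of degree $\kappa-1$.*

**Proof.** If $\kappa=0$, then $G$ is trivial and a constant will do. Let $\kappa\ge1$. The sum of all entries, divided by $\kappa$, is a linear form equal to 1 on the orbit $GY$. We can homogenize with this form, so it suffices to find polynomials of degree *at most* $\kappa$ and $\kappa-1$.

For $B\in\mathbb N_0^{d\times n}$ put

$$p_B(V):=\prod_{a,i}\binom{V_{ai}}{B_{ai}}.$$

The degree of $p_B$ is the entry sum of $B$. At a non-negative integer matrix $V$, it is non-zero exactly when $V\ge B$ entrywise. All points of $GY$ have entry sum $\kappa$, so on this orbit $p_Y$ is the indicator of $Y$. Permuting the variables proves the first claim.

For the second claim, take $i$ and $i'$ in one block such that $y_i-y_{i'}$ is a unit vector. Let $\tau$ be the transposition $(i\,i')$. Let $B$ be $Y$ with column $i$ replaced by $y_{i'}$, so that $p_B$ has degree $\kappa-1$.

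An orbit point $V\ge B$ exceeds $B$ in exactly one entry. This entry lies in column $i$ or $i'$, because these two columns are equal in $B$ and distinct in $V$. Hence $V\in\{Y,\tau Y\}$. Also $p_B(Y)=p_B(\tau Y)\ne0$. After permuting variables, the indicator of every pair $\{gY,g\tau Y\}$ is thus given by a polynomial of degree $\kappa-1$.

These transpositions $\tau$ generate $G$, because every exponent in a block can be lowered to $0$ by unit steps within the block. A function on $G$ orthogonal to all the pair indicators changes sign under every generator, so it is a multiple of $\sigma$. The indicators therefore span $\sigma^\perp$. ∎

**Theorem 5 (Lower bound for all procedures).** $N_{AS}\ge K(k+1)$.

**Proof.** Let $I$ satisfy $1\le\kappa:=E(I)\le k+1$, and take $G$ and $Y$ from Lemma 4. Choose $X_0$ whose stabilizer is exactly $G$. For small $t>0$, the columns of $X_t:=X_0+tY$ are distinct. Suppose that $P$ makes fewer than $|G|$ calls.

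Run $P$ at $X_t$, and answer each call at $\pi X_t$ with $\sigma(\pi)t^{\kappa-1}$. These are the values of a smooth AS function, namely an anti-symmetrized bump. So $P$ returns $t^{\kappa-1}$. Along some sequence $t\to0$, the set $Q$ of permutations called is constant. We construct a single smooth $\chi$ that gives these answers for all small $t$ in the sequence.

Every coset $\pi G$ contains an element outside $Q$. By choosing the value at this element suitably, we obtain $f:G\to\mathbb R$ with

$$f(g)=\sigma(\pi g)\ \text{ whenever }\pi g\in Q,\qquad\sum_g\sigma(g)f(g)=0.$$

Let $p$ be the polynomial of degree $\kappa-1$ from Lemma 4, and set $\chi(V):=p(\pi^{-1}V-X_0)$ near $\pi X_0$. Different cosets give different points $\pi X_0$, so smooth cutoffs combine these pieces into one function.

By homogeneity, $\chi(\pi gX_t)=t^{\kappa-1}f(g)$ for small $t$. Hence $P\chi(X_t)=t^{\kappa-1}$ along the sequence. But $P\chi$ is AS and lies in $\mathcal C^{\kappa-1}$, so Lemma 2 gives $P\chi(X_t)=o(t^{\kappa-1})$. This is a contradiction. ∎

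For linear procedures, the particles that take no part in the collision multiply this cost.

**Theorem 6 (Lower bound for linear procedures).** *If $E(I)\le k$ and $I$ has $s\ge2$ singleton blocks, then $N^{lin}_{AS}\ge s\,|S_I|$.*

**Proof.** Let $P$ be as in (2), and take $G$, $\kappa$ and $Y$ from Lemma 4. We may assume that the singletons are $1,\dots,s$, so the first $s$ columns of $Y$ are zero.

For $u\in[0;1]^{s-1}$ define $X(u)$ as follows. Particles $1,\dots,s$ lie in this order on the first axis, starting at the origin, with consecutive gaps $u_1,\dots,u_{s-1}$. Each remaining block is collapsed to its own fixed point, far from these particles.

The stabilizer of $X(u)$ is $G\times G_u$, where $G_u$ permutes coinciding singletons. Put $X_t(u):=X(u)+tY$. We write $u>0$ if all gaps are positive.

*Step 1: Limit weights.* Fix $u^*$ and $\pi$. Take a homogeneous $p$ of degree $\kappa$ that equals 1 at $Y$ and 0 on the rest of $GY$. We may assume that $p$ ignores the first $s$ columns, since these vanish on $GY$. Let $\chi(V)$ be $p(\pi^{-1}V-X(u^*))$ times a smooth cutoff that has small support and equals 1 near $\pi X(u^*)$.

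For $u$ near $u^*$ and small $t>0$, equation (2) gives

$$t^{-\kappa}P\chi(X_t(u))=\sum_{h\in G_{u^*}}\sigma(\pi h)\,w_{\pi h}(X_t(u)).\tag{6}$$

By Lemma 2, as $t\to0$ the left side tends to the directional derivative

$$F(u):=\tfrac1{\kappa!}\,\partial_Y^\kappa P\chi(X(u)).$$

This is continuous in $u$ because $\kappa\le k$. It vanishes if some gap is zero, because $X_t(u)$ then has two equal columns for every $t$.

If $u^*>0$, the sum in (6) has one term. So the limits

$$v_\pi(u):=\lim_{t\to0}w_\pi(X_t(u))$$

exist and are continuous on $u>0$. At most $N$ of them are non-zero at each $u$. They sum to 1, because (a) forces $\sum_\pi w_\pi(X)=1$ whenever $X$ has distinct columns.

If $u^*$ has a zero gap, then (6) instead gives

$$\sum_{h\in G_{u^*}}\sigma(h)\,v_{\pi h}(u)\to0\qquad\text{as }u\to u^*,\ u>0.\tag{7}$$

*Step 2: The limit weights are constant on cosets of $G$.* Let $g\in G$ with $g\ne\mathrm{id}$. Repeat the construction at $u^*=u>0$, now with a homogeneous $p$ of degree $\kappa-1$ that equals $1$ at $Y$, $-\sigma(g)$ at $gY$, and $0$ on the rest of $GY$. Lemma 4 provides such a $p$. Then

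$$P\chi(X_t(u))=\sigma(\pi)\,t^{\kappa-1}\,(w_\pi-w_{\pi g})(X_t(u)).$$

By Lemma 2 this is $o(t^{\kappa-1})$. Hence $v_\pi=v_{\pi g}$.

Call the word $(\pi(1),\dots,\pi(s))$ *active* at $u$ if $v_\pi(u)\ne0$. All elements of $\pi G$ have the same word, so each active word accounts for at least $|G|$ non-zero weights. It remains to find a $u$ with $s$ active words.

*Step 3: A covering.* For $1\le i<s$, let $O_i$ be the set of $u>0$ at which some two active words first differ in position $i$. This set is open. We claim:

> If $u^*$ has a zero gap, then every $u>0$ close enough to $u^*$ lies in some $O_i$ with $u^*_i=0$.

By (7) and $\sum_\pi v_\pi=1$, some coset of $G_{u^*}$ must contain two non-zero weights at such a $u$. Call them $v_\pi$ and $v_{\pi h}$. Their words first differ at the least $i$ moved by $h$. Then $h(i)>i$, and particles $i$ and $h(i)$ coincide in $X(u^*)$. So $u_i^*=0$, which proves the claim.

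*Step 4: A common point.* Apply the claim at $u^*=0$. For small $\varepsilon>0$, the sets $O_i$ cover the positive part of the simplex

$$\Delta:=\Big\{u\ge0:\sum_iu_i=(s-1)\varepsilon\Big\},$$

whose center is $\bar u:=(\varepsilon,\dots,\varepsilon)$. We show that the $O_i$ have a common point. This is clear for $s=2$, so let $s\ge3$.

By the claim and compactness, every positive $u\in\Delta$ near the boundary lies in some $O_i$ with $u_i<\varepsilon$. Shrink $\Delta$ slightly towards $\bar u$ to obtain a simplex $\Delta'$. The relatively open sets

$$(O_i\cap\Delta')\setminus\{u\in\partial\Delta':u_i\ge\varepsilon\}$$

then cover $\Delta'$. Let $(f_i)$ be a subordinate partition of unity, and put $\xi_i:=f_i-\frac1{s-1}$. The vector field $\xi$ is parallel to $\Delta'$. On $\partial\Delta'$ it satisfies

$$\langle\xi(u),u-\bar u\rangle=\sum_if_i(u)(u_i-\varepsilon)<0.$$

Suppose $\xi$ had no zero. Map $u$ to the point where the ray from $\bar u$ in direction $\xi(u)$ leaves $\Delta'$. By Brouwer's theorem this map has a fixed point, which lies on $\partial\Delta'$ and violates the last inequality. So $\xi(u)=0$ for some $u$, and this $u$ lies in every $O_i$.

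Finally, sort the words active at $u$ lexicographically. The position where two words first differ is also the position where some adjacent pair first differs. All of the positions $1,\dots,s-1$ occur, so there are at least $s$ active words. ∎

## 6 Optimal Cost and AntiSymmetric Networks

We now evaluate the group sizes in Theorems 3, 5 and 6, and then apply the result to MLPs.

**The cost of one derivative.** The $j$-th exponent has degree between $j^{1/d}-1$ and $dj^{1/d}$. Hence

$$\tfrac12m^{1+1/d}-m\ \le\ E(m)\ \le\ d\,m^{1+1/d}.\tag{8}$$

In particular $(m!)^{1/E(m)}\to1$, so the following maximum exists:

$$\gamma_d:=\max_{m\ge2}\,(m!)^{1/E(m)}\ \ge\ 2.$$

**Theorem 7 (Cost of anti-symmetrization).** *With implied constants that depend only on $d$:*

1. *If $n\ge4k$, then $N^{lin}_{AS}=\Theta(n\gamma_d^k)$ and $N_{AS}=\Omega(\gamma_d^k)$.*
2. *If $n/4\le k\le E(n)$, then $\ln N_{AS}$ and $\ln N_{AS}^{lin}$ both equal $dn\ln(k/n)+O(n)$.*
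3. *If $k\ge E(n)-1$, then $N_{AS}=N^{lin}_{AS}=n!$.*

*Moreover, $\gamma_1=2$, $\gamma_2=\sqrt6$ and $\gamma_3=\sqrt[3]{24}$.*

**Proof.** (1) By definition, $m!\le\gamma_d^{E(m)}$ for every $m\ge1$. Treating the merged block separately gives

$$K^+(k)\le\gamma_d^k\,\sup_{m,m'\ge1}\frac{(m+m')!}{\gamma_d^{E(m)+E(m')}}.$$

The supremum is finite by (8), so Theorem 3 gives the upper bound.

For the lower bounds, let $m$ attain $\gamma_d$. Take $\lfloor k/E(m)\rfloor$ blocks of size $m$, and leave all other particles as singletons. Since $E(m)\ge m-1\ge m/2$, these blocks use at most $2k\le n/2$ particles. So there are at least $\max\{2,n/2\}$ singletons, and $|S_I|\ge\gamma_d^{k-E(m)}$. Now apply Theorems 5 and 6.

(2) If $E(I)\le k$, then (8) gives $\sum_bm_b^{1+1/d}\le2(k+n)\le10k$. By Jensen's inequality,

$$\ln|S_I|\le dn\sum_b\frac{m_b}n\ln m_b^{1/d}\le dn\ln\frac{10k}n.$$

Since $K^+(k)\le2^nK(k)$, Theorem 3 gives the upper bound.

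Conversely, let $m:=\max\{1,\lfloor(k/(dn))^d\rfloor\}$, which is at most $n$ by (8). Split the particles into at most $2n/m$ blocks of size at most $m$. Then $E(I)\le k$, by (8) or because $m=1$. Convexity gives

$$|S_I|\ge\prod_b(m_b/3)^{m_b}\ge(m/6)^n.$$

Since $m\ge\frac12(k/(dn))^d$, Theorem 5 gives the lower bound.

(3) Apply Theorem 5 to the partition with a single block.

It remains to compute $\gamma_d$ for $d\le3$. For $2\le m\le d+1$ we have $E(m)=m-1$, and $(m!)^{1/(m-1)}$ increases to $\gamma:=((d+1)!)^{1/d}$. We check that $m!\le\gamma^{E(m)}$ also holds for larger $m$.

If the $j$-th exponent has degree $r$, then $j\le\binom{r+d}d$. By induction on $r$, we have $\binom{r+d}d\le\gamma^r$ for $d\le2$ and $r\ge2$, and for $d=3$ and $r\ge3$. This covers every further factor $j$ of $m!$, except for $5\le j\le10$ when $d=3$. Those exponents have degree 2, and for $m\le10$ the geometric mean of $5,\dots,m$ is at most $7.5<24^{2/3}$. ∎

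**Example.** Take $d=3$ and $k=2$, the case relevant to local energies. Then $K(2)=6$ and $K^+(2)=24$. For $n\ge5$ we get

$$6(n-3)\ \le\ N^{lin}_{AS}\ \le\ 144n+24,\qquad\text{whereas}\qquad N_S\ge n(n-1).$$

**Universal AntiSymmetric network.** Let $P$ be the procedure of Theorem 3, and let $\nu$ range over ordinary MLPs with $\tanh$ activation.

**Theorem 8 (Universality with $k$ derivatives).** *Every $P\nu$ is AS, lies in $\mathcal C^k$, and is computed with $O_d(n\gamma_d^k)$ calls to $\nu$. For every AS $\psi\in\mathcal C^k$, every box $\Omega$ and every $r\le k$,*

$$|P\nu-\psi|_0\le|\nu-\psi|_0,\qquad|P\nu-\psi|_r\le C_r(nd)^{8r+1}|\nu-\psi|_r.$$

*Consequently the functions $P\nu$ approximate all and only the AS functions in $\mathcal C^k$, uniformly on compacta together with their first $k$ derivatives.*

**Proof.** We have $P\nu-\psi=P(\nu-\psi)$, so the bounds follow from Theorem 3. One-hidden-layer MLPs with a smooth non-polynomial activation are dense in $\mathcal C^k$ in the stated sense [Pin99, Thm.4.1]. Limits of AS functions are AS. ∎

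**Approximation accuracy.** Any uniform error bound for ordinary MLPs thus transfers unchanged to exactly anti-symmetric networks. For fixed $k$, bounds on derivatives transfer with a loss polynomial in $nd$.

## 7 Discussion

**Summary.** For fixed $d$ and $k$, all and only the AS functions in $\mathcal C^k$ can be represented by linearly many calls to one unconstrained $\mathcal C^k$ function. This supplies, for every finite $k$, the smoothness-preserving representation that was missing in [Hut20]. For $n\ge4k$, the cost $n\gamma_d^k$ is optimal among linear procedures up to a factor that depends only on $d$. The corresponding task for symmetric functions needs at least $\binom nk$ calls.

**Open problems.** Our lower bounds concern procedures that call $\chi$ at reorderings of the input and that fix (anti)symmetric functions. We do not know whether calls at other points can lower the base $\gamma_d$. We also do not know whether non-linear procedures can avoid the factor $n$. For symmetrization we have proved only a lower bound.

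**Outlook.** The weights in Theorem 3 depend on a grid, so $P$ need not preserve translation or rotation invariance of $\chi$. The exponent $8r+1$ has not been optimized. Both points would need attention before the construction is used in variational Monte Carlo.

## References

[Cha98] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.

[CL23] Z. Chen and J. Lu. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064, 2023.

[CR26] G. Carleo and R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.

[DLM25] N. Dym, J. Lu, and M. Mizrachi. Bi-Lipschitz ansatz for anti-symmetric functions. arXiv preprint, 2025.

[DLS24] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024. arXiv:2402.16077.

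[GH93] A. M. Garsia and M. Haiman. A graded representation model for Macdonald's polynomials. *Proc. Natl. Acad. Sci. USA*, 90, 1993.

[HLL23] H. Huang, J. M. Landsberg, and J. Lu. Geometry of backflow transformation ansatze for quantum many-body fermionic wavefunctions. *Commun. Math. Sci.*, 21(5):1447–1453, 2023.

[Hut20] M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.

[KKM29] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 14, 1929.

[Ost65] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 71, 1965.

[PAB+22] O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. In *ICLR*, 2022.

[PC23] S. Pozdnyakov and M. Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *NeurIPS*, 2023.

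[Pin99] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

[TW25] B. Tahmasebi and M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

[Whi34] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

[YLG+24] H. Ye, R. Li, Y. Gu, Y. Lu, D. He, and L. Wang. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.

## A List of Notation

| Symbol | Explanation |
|---|---|
| $n,\ d,\ k$ | number of particles, their dimension, number of preserved derivatives |
| $\chi,\ P\chi$ | unconstrained function and its (anti)symmetrization |
| $N_S,\ N_{AS},\ N_{AS}^{lin}$ | least number of calls at order $k$ |
| $I,\ J,\ H$ | partitions of the particles |
| $S_I,\ A_I$ | permutations within the blocks of $I$, and the signed average over them |
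| $E(m),\ E(I)$ | sum of the $m$ lowest monomial degrees, and its sum over the blocks of $I$ |
| $K(k),\ K^+(k)$ | largest order of $S_I$ with $E(I)\le k$, and largest order after one further merge |
| $\gamma_d$ | $\max_{m\ge2}(m!)^{1/E(m)}$ |
| $\rho,\ Z$ | least scale at which the clusters have $E>k$, and the set where it is zero |
| $T_{c,j},\ \Pi_{c,j}$ | grid with shift $c$ and level $j$, and the partition it induces |
| $\psi_c,\ \lambda_c$ | local anti-symmetrization for shift $c$, and its weight |
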